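# Polylogarithmic Expected Behavior of a Path-Following Algorithm for Linear Programs with an Arbitrary Matrix and Uniformly Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix any constraint matrix with $n$ columns. Draw the right-hand side and objective uniformly from those for which some optimal primal solution and dual slack lie in the unit cube. We give a path-following algorithm that, in real arithmetic, solves this problem exactly in $O(\log^{3/2}n)$ expected iterations. Each iteration factors one Newton matrix and makes $O(\log n)$ solves with it. The same bound holds for every positive semi-definite linear complementarity problem with data drawn in this way. The algorithm follows a periodic variant of the central path, along which the one-step estimate "anticipated" by Mizuno, Todd and Ye holds at every parameter value. Changing the path is necessary: for some matrices, with the same distribution of data, methods that stay near the classical central path need $\Omega(\sqrt n)$ iterations.

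## 1. Introduction

Path-following methods for linear programming take far fewer iterations in practice than their theory allows. For a standard-form problem with $n$ variables and $m$ equations, the worst-case bound is $O(\sqrt n)$ iterations per bit of accuracy (Renegar [14]), or $\sqrt m$ up to logarithmic factors (Lee and Sidford [10]). Observed counts grow more like $\log n$. Our purpose is to prove a polylogarithmic average-case bound that assumes nothing about the constraint matrix.

Mizuno, Todd and Ye [13] approached this discrepancy through a single iteration. A Newton step splits a vector $r$ into its projections $p$ and $q$ on a subspace and its orthogonal complement. If the subspace is random, the products $p_jq_j$ are small and a long step can be taken. This leads to an "anticipated" bound of $O(n^{1/4})$ iterations per bit. They pointed out that the assumptions made at different iterations need not come from any one distribution on problems. They also saw no natural assumption of this kind for the linear complementarity problem (LCP).

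The rigorous analyses that followed take the matrix to be random, and do not improve on $\sqrt n$. For Todd's Gaussian models [16], Ye [18] proved a bound of $O(\sqrt n\log n)$ with high probability, and Anstreicher, Ji, Potra and Ye [2] proved an expected bound of $O(n\log n)$ for an infeasible method. The smoothed analysis of Dunagan, Spielman and Teng [6] also retains the factor $\sqrt n$. For general matrices with random signs, there are average bounds on simplex pivots [1] and on the total curvature of the central path [4], both polynomial in the dimension. The recent method of [19] takes logarithmically many outer steps, but each of them solves a nonlinear equation.

In this paper the matrix $A$ is fixed and arbitrary. It may be sparse, a network matrix, or badly conditioned. We are given bounds $x^*\le u$ and $s^*\le v$ on an optimal primal solution and dual slack, as is customary for infeasible methods (e.g., Roos [15]). The data $(b,c)$ are uniformly distributed among all those consistent with these bounds. Let $\chi=\max_j u_jv_j/\min_j u_jv_j$, so that $\chi=1$ for the unit cube. We show that a deterministic algorithm solves all but a fraction $\epsilon$ of these problems exactly in $O(\log^{3/2}(n\chi/\epsilon))$ iterations. An iteration makes $O(\log n)$ solves with one matrix $ADA^T$, where $D$ is positive and diagonal. The constants are absolute, and the proof covers every positive semi-definite LCP.

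The idea is to replace the centering condition $x_js_j=\mu$ by, in suitable units,
$$\tan x_j\,\tan s_j=\mu .$$
This condition is periodic, and our set of data turns out to be exactly one period. We can therefore compute the distribution of every point of the path. The subspace in the Newton system depends only on the sines of certain angles, while $r$ consists of multiples of their cosines. Given the subspace, the components of $r$ have independent random signs. This does the work of the random subspace of [13] along the whole path, under a single distribution on problems.

The classical path does not have this property. We give matrices for which, in the same model, the predictor-corrector algorithm of [13] needs $\Omega(\sqrt n)$ iterations to gain $\log_2 n$ bits. So does every method whose steps keep all products $x_js_j$ within a constant factor of their mean. Earlier lower bounds, such as [5, 17], use specially chosen $b$ and $c$.

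Our upper bound has three restrictions. We use real arithmetic with elementary functions. The iterates satisfy the equality constraints, but need not be nonnegative before the end. Finally, the algorithm must know $u$ and $v$, and the data must be uniform or have bounded density with respect to the uniform distribution. We claim no polylogarithmic bound for small perturbations of worst-case $(b,c)$.

Several ingredients are known. We use Minty's parametrization [12], and our smoothing is a periodic form of that of Chen and Harker [3] and Kanzow [9]. Tilings indexed by optimal bases appear in Dyer and Frieze [7] and in Gautier, Bardenet and Valko [8]. For a class of integer matrices, McDonough [11] constructed a periodic tiling closely related to Proposition 1. To our knowledge, the analysis of the resulting path and the iteration bounds are new.

Section 2 describes the model and the path. Section 3 gives the probabilistic analysis of its tangent. Section 4 uses this to analyze the algorithm, and Section 5 proves the lower bound for the classical path.

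## 2. A periodic central path

Let $A$ be $m\times n$ of rank $m$, and consider
$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\}.$$
Adding a combination of the rows of $A$ to $c$ changes only $y$, so we take the data $(b,c)$ in the $n$-dimensional space $R^m\times\ker A$. We also consider the LCP
$$s=Mx+h,\qquad x\ge0,\quad s\ge 0,\quad x^Ts=0,$$
with data $h\in R^n$. Here $M$ is positive semi-definite but not necessarily symmetric.

Given positive $n$-vectors $u$ and $v$, let $\mathcal D$ be the set of data for which there is an optimal pair (or a solution of the LCP) with $x\le u$ and $s\le v$. **Our model is the uniform distribution on $\mathcal D$.**

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm. Products, quotients and functions of vectors are taken componentwise.

Both problems ask for a nonnegative complementary pair $(x,s)$ in a translate of an $n$-dimensional subspace $\mathcal L\subset R^{2n}$, where
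$$\xi^T\eta\ge0\quad\text{for all }(\xi,\eta)\in\mathcal L. \tag{1}$$
The data specify the translate. Multiply $x_j$ by $\sqrt{v_j/u_j}$ and $s_j$ by its reciprocal, and then multiply all variables by a common positive constant. This preserves (1) and the uniformity of the data. We may therefore assume that
$$u_j=v_j=\pi\gamma_j,\qquad \chi^{-1/2}\le\gamma_j\le1 .$$

By (1), $\|\xi-\eta\|\le\|\xi+\eta\|$ on $\mathcal L$. Hence $(\xi,\eta)\mapsto\xi+\eta$ is a bijection from $\mathcal L$ to $R^n$, and
$$\mathcal L=\{(\xi,\eta):\ \xi-\eta+C(\xi+\eta)=0\}\quad\text{for some matrix $C$ with } \|C\|\le1. \tag{2}$$
The equality constraints become $x-s+C(x+s)=\omega$, where $\omega$ is an invertible linear function of the data. From now on we identify the data with $\omega$.

Put $z=x-s$. Nonnegativity and complementarity say exactly that $x+s=|z|$. Thus
$$\mathcal D=\{z+C|z|:\ z\in Z\},\qquad Z=\prod_j[-\pi\gamma_j,\pi\gamma_j].$$
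We extend $|z|$ periodically from $Z$. Let
$$\Lambda=\prod_j2\pi\gamma_j\mathbb Z,\qquad \phi_\infty(z)=\gamma\arccos(\cos(z/\gamma)),$$
and consider the equation
$$F_\infty(z):=z+C\phi_\infty(z)=\omega. \tag{3}$$
The map $F_\infty$ is affine on each open box $\prod_j(k_j\pi\gamma_j,(k_j+1)\pi\gamma_j)$, $k\in\mathbb Z^n$. We call these boxes *cells*, and call a cell *regular* if the affine map on it is nonsingular.

**Proposition 1.** *For all $\omega$ outside a $\Lambda$-invariant set of measure zero, (3) has a unique solution $z^*$, and $z^*$ lies in a regular cell. If $Z'$ is any translate of $Z$ and $\omega$ is uniform on $F_\infty(Z')$, then $\omega$ is uniform modulo $\Lambda$. In particular, this holds for $\mathcal D=F_\infty(Z)$.*

*Proof.* The solutions of (3) are the fixed points of $z\mapsto\omega-C\phi_\infty(z)$. This map is bounded and nonexpansive, so its fixed points form a nonempty convex set.

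Exclude the images under $F_\infty$ of all cell boundaries and of all cells that are not regular. The excluded set has measure zero. It is $\Lambda$-invariant because $F_\infty(z+\nu)=F_\infty(z)+\nu$ for $\nu\in\Lambda$. For any other $\omega$, every solution lies in a regular cell and is therefore isolated. By convexity there is only one.

The sets $F_\infty(Z')+\nu=F_\infty(Z'+\nu)$, $\nu\in\Lambda$, thus cover $R^n$. A point in two of them is either excluded or is the image of a boundary point of some $Z'+\nu$. So they overlap in measure zero, which gives the second assertion. □

For linear programming the model also has a direct description, which we use in Section 5. We state it in the original variables.

**Proposition 2.** *If $(b,c)$ is uniform on $\mathcal D$, the optimal pair is almost surely unique and nondegenerate. Its basis equals $B$ with probability proportional to*
$$(\det A_B)^2\prod_{j\in B}u_j\prod_{j\notin B}v_j .$$
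*Given $B$, the numbers $x_j^*/u_j$ $(j\in B)$ and $s_j^*/v_j$ $(j\notin B)$ are independent and uniform on $[0,1]$.*

*Proof.* Row operations multiply all maximal minors by the same factor, so we may assume that $A$ has orthonormal rows. Let the rows of $W$ complete these to an orthonormal basis, and use $(b,Wc)$ as coordinates for the data.

For $B\subseteq\{1,\dots,n\}$ with complement $\bar B$, consider the image of the box $0\le x_B\le u_B$, $0\le s_{\bar B}\le v_{\bar B}$ under
$$(x_B,s_{\bar B})\mapsto(A_Bx_B,\ W_{\bar B}s_{\bar B}).$$
These images cover $\mathcal D$, and by Proposition 1 they overlap in measure zero. The map is singular unless $|B|=m$. In that case its determinant is $\pm(\det A_B)^2$, since complementary minors of an orthogonal matrix agree up to sign. This gives the stated distribution. The resulting pair is almost surely primal and dual nondegenerate, and hence unique. □

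We now smooth (3). For $t\in R$ put $\lambda=e^t$ and
$$\kappa=\frac{\lambda\gamma}{\sqrt{1+\lambda^2\gamma^2}},\qquad \phi_t(z)=\gamma\arccos\big(\kappa\cos(z/\gamma)\big),\qquad F_t(z)=z+C\phi_t(z).$$
Define vectors $\ell$, $\rho$ and $r$, whose $j$th components depend only on $t$ and $z_j$, by
$$\sinh\ell=\lambda\gamma\sin(z/\gamma),\qquad \rho=\frac{\cosh\ell}{\lambda}=\sqrt{\lambda^{-2}+\gamma^2\sin^2(z/\gamma)},\qquad r=-\kappa^2\cos(z/\gamma). \tag{4}$$
The following formulas are verified in the appendix.

**Lemma 1.** *In each component, $|\tanh\ell|\le\kappa<1$ and*
$$\partial_z\phi_t=\tanh\ell,\quad \partial_t\phi_t=\frac{r}{\lambda\cosh\ell},\quad |\partial_z\ell|\le\frac1\rho,\quad |\partial_z\rho|\le1,\quad |\partial_t\rho|\le\rho .$$

It follows that $z\mapsto\omega-C\phi_t(z)$ is a contraction and that $F_t$ is a diffeomorphism of $R^n$. The *periodic central path* is
$$z(t)=F_t^{-1}(\omega).$$
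It is smooth and bounded in $t$. Since $\phi_t\to\phi_\infty$ uniformly, $z(t)\to z^*$ as $t\to\infty$ whenever (3) has a unique solution.

The pair $x=(\phi_t(z)+z)/2$, $s=(\phi_t(z)-z)/2$ on the path satisfies the equality constraints. Where the tangents are finite, it also satisfies
$$\tan(x_j/\gamma_j)\tan(s_j/\gamma_j)=\frac{1-\kappa_j}{1+\kappa_j}.$$
If we let $\gamma_j\to\infty$ with $\lambda$ fixed, this would become the classical condition $x_js_j=1/(4\lambda^2)$.

The linear systems that arise have the usual primal-dual form.

**Proposition 3.** *For each $\ell\in R^n$ there is a matrix $C_\ell$ with $\|C_\ell\|\le1$ and the following property. Suppose that $\Delta,r\in R^n$ satisfy*
$$\Delta+C(\Delta\tanh\ell+r/\cosh\ell)=0 .$$
*Define $\xi$ and $\eta$ by $\xi-\eta=\Delta$ and $\xi+\eta=\Delta\tanh\ell+r/\cosh\ell$, and let $p=e^{-\ell}\xi$ and $q=e^{\ell}\eta$. Then*
$$p+q=r,\qquad p-q=-C_\ell r,\qquad \Delta/\cosh\ell=r\tanh\ell+p-q. \tag{5}$$

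*Proof.* First, $p+q=(\xi+\eta)\cosh\ell-(\xi-\eta)\sinh\ell=r$.

By (2), $(\xi,\eta)\in\mathcal L$. The scaled subspace $\{(e^{-\ell}\xi',e^\ell\eta'):(\xi',\eta')\in\mathcal L\}$ also satisfies (1), so it has a representation (2) with some matrix $C_\ell$. This gives the second equation.

Finally, $\Delta=e^\ell p-e^{-\ell}q=(p+q)\sinh\ell+(p-q)\cosh\ell$. □

Differentiating $F_t(z(t))=\omega$ shows that Proposition 3 applies with $\Delta=\lambda\dot z$ and with $\ell$ and $r$ given by (4). Thus $p=\lambda e^{-\ell}\dot x$ and $q=\lambda e^{\ell}\dot s$ are the scaled primal and dual tangents. For linear programming, they are the projections of $r$ on the null space and the row space of $A\,\mathrm{diag}(e^\ell)$.

Write $g=p-q$, and let $\rho(t)$ be the value of $\rho$ at $(t,z(t))$. Since $|r_j|\le1$, equation (5) and Lemma 1 give
$$|\dot z_j|\le(1+|g_j|)\,\rho_j(t),\qquad \Big|\frac{d}{dt}\log\rho_j(t)\Big|\le2+|g_j|. \tag{6}$$
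So $\rho_j$ is the local unit of length for $z_j$, and $g$ determines how long a step can be. We always have $|g_j|\le\|r\|\le\sqrt n$, which corresponds to the worst-case step length.

## 3. Probabilistic analysis of $p$ and $q$

In this section $C$ is any fixed matrix with $\|C\|\le1$, and $\omega$ is uniform modulo $\Lambda$. Let $P=\mathrm{diag}(p)$. We shall prove:

**Theorem 1.** *Fix any $t$, and evaluate $\ell,r,p,q,g$ at $z(t)$. Conditionally on $\ell$, the components of $r$ are independent, symmetric about zero, and at most one in absolute value. Moreover, for all $j$ and all real $a$,*
$$E\,e^{ag_j}\le e^{a^2/2}, \tag{7}$$
*and*
$$E\|Pq\|\le\tfrac12\sqrt n. \tag{8}$$

The right-hand side of (8) is exactly the bound that Theorem 1 of [13] gives for a random subspace and $r=(1,\dots,1)^T$. Our algorithm will use the componentwise estimate (7). We first find the distribution of a point of the path.

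**Lemma 2.** *With respect to the uniform distribution on $R^n/\Lambda$, the point $z(t)$ has density*
$$\det\big(I+C\,\mathrm{diag}(\tanh\ell)\big). \tag{9}$$
*Also, $\Pr\{|\sin(z_j(t)/\gamma_j)|\le a\}\le a$ for each $j$ and each $a\ge0$.*

*Proof.* The diffeomorphism $F_t$ commutes with translations by $\Lambda$, so it induces a diffeomorphism of $R^n/\Lambda$. Its Jacobian determinant is (9), which is positive because $\|C\,\mathrm{diag}(\tanh\ell)\|<1$. The first assertion is now the change-of-variables formula.

The determinant is affine in each $\tanh\ell_i$, and $\tanh\ell_i$ is an odd periodic function of $z_i$. Integrating out all $z_i$ with $i\ne j$ therefore leaves $1+C_{jj}\tanh\ell_j$. The odd term contributes nothing to the event in question. For $a\le1$ its probability is thus $(2/\pi)\arcsin a\le a$. □

*Proof of Theorem 1.* The reflection $z_j\mapsto\pi\gamma_j-z_j$ preserves the uniform distribution on $R^n/\Lambda$. It also preserves $\ell$, and hence the density (9). It changes the sign of $r_j$ and of no other component of $r$. Since $\ell$ determines $|r|$, the first assertion follows.

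The matrix $C_\ell$ depends only on $\ell$, and its rows have norm at most one. By (5), conditionally on $\ell$, we can write $g_j=\sum_i\alpha_i\varepsilon_i$, where the $\varepsilon_i$ are independent random signs and $\sum_i\alpha_i^2\le1$. Hence
$$E(e^{ag_j}\mid\ell)=\prod_i\cosh(a\alpha_i)\le e^{a^2/2},\qquad E(g_j^4\mid\ell)\le3 .$$
The first inequality gives (7). Since $4p_jq_j=r_j^2-g_j^2$, the second gives
$$16\,E(p_jq_j)^2\le E(r_j^4+g_j^4)\le4 .$$
Thus $E\|Pq\|^2\le n/4$, and (8) follows. □

We draw two consequences. Neither requires independence between different values of $t$. Define
$$V_j(t,t')=\int_t^{t'}\big(2+|g_j(\theta)|\big)\,d\theta .$$

**Lemma 3.** *For all $j$ and $t$, and all $\tau,a>0$,*
$$\Pr\{V_j(t,t+\tau)>(2+a)\tau\}\le2e^{-a^2/2},\qquad E\,e^{V_j(t,t+1)}\le2e^{5/2}.$$

*Proof.* Let $G$ be the average of $|g_j|$ over $[t,t+\tau]$. Jensen's inequality and (7) give $Ee^{aG}\le2e^{a^2/2}$. Markov's inequality yields the first bound, and the case $a=\tau=1$ is the second. □

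The next lemma shows that the path soon identifies the optimal cell, however badly conditioned the matrix may be.

**Lemma 4.** *For any $T$, the following holds with probability at least $1-128\,n\sqrt\chi\,e^{-T/2}$. For every $t\ge T$, every $\hat z$ with $|\hat z-z(t)|\le\rho(t)/2$ lies in the same cell as $z^*$.*

*Proof.* Fix $j$ and $t$. By (4) and Lemma 2,
$$\Pr\{\rho_j(t)\le e^{-t/2}\}\le\sqrt\chi\,e^{-t/2}.$$
Suppose instead that $\rho_j(t)>e^{-t/2}$, but that $\rho_j(t')\le2e^{-t'}$ for some $t'\in[t,t+1]$. Then (6) gives $e^{V_j(t,t+1)}>e^{t/2}/2$. By Lemma 3, this has probability at most $4e^{5/2}e^{-t/2}<49e^{-t/2}$.

Sum these bounds over $j$ and over $t=T,T+1,\dots$. Since $50/(1-e^{-1/2})<128$, with the stated probability we have
$$\rho_j(t)>2e^{-t}\quad\text{for all $j$ and all }t\ge T .$$
By (4), this implies
$$\mathrm{dist}(z_j(t),\pi\gamma_j\mathbb Z)\ge\gamma_j|\sin(z_j(t)/\gamma_j)|>\rho_j(t)/2 .$$
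So $z(t)$ stays in one cell for $t\ge T$, and that cell contains every $\hat z$ in the statement. The limit $z^*$ lies in its closure. By Proposition 1, $z^*$ is almost surely not on its boundary. □

## 4. A long-step algorithm

Say that $\hat z$ is *centered at $t$* if
$$|\hat z_j-z_j(t)|\le\rho_j(t)/40\quad\text{for all } j.$$
Such a point may be at scaled Euclidean distance of order $\sqrt n$ from the path, so the usual convergence theory for Newton's method does not apply. We therefore keep the Newton matrix fixed during an iteration and project each trial point onto a box.

Given $0<\epsilon\le1/2$, set
$$t_0=-\log(10n),\qquad T=2\log(256\,n\sqrt\chi/\epsilon),$$
$$a=2\sqrt{\log\big(252\,n(T-t_0)/\epsilon\big)},\qquad \tau=\frac1{20(2+a)} .$$

**Start.** Let $t=t_0$ and $\hat z=\omega-\frac\pi2C\gamma$.

**Iteration** (repeated while $t<T$). Let $t'=t+\tau$, and let $\hat\ell$ and $\hat\rho$ be the values of $\ell$ and $\rho$ at $(t',\hat z)$. Put $D=\mathrm{diag}(\tanh\hat\ell)$, and let $[\,\cdot\,]$ denote projection onto the box
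$$Q=\{z:|z-\hat z|\le\hat\rho/10\}.$$
Starting from $z^0=\hat z$, take $\lceil\log_4(5\sqrt n)\rceil$ steps
$$z^{k+1}=[z^k]-(I+CD)^{-1}\big(F_{t'}([z^k])-\omega\big). \tag{10}$$
Replace $\hat z$ by the last of these points, and $t$ by $t'$.

**Finish.** Solve the linear system to which (3) reduces on the cell containing $\hat z$. Return its solution if it is unique and satisfies (3). In any other case, report failure.

The matrix $C$ need not be formed. Let $R(z)=\phi_{t'}(z)-Dz$. Then (10) reads
$$z^{k+1}+C\big(Dz^{k+1}+R([z^k])\big)=\omega. \tag{11}$$
Equivalently, $z^{k+1}=x-s$, where $(x,s)$ satisfies the equality constraints and
$$e^{-\hat\ell}x+e^{\hat\ell}s=R([z^k])\cosh\hat\ell .$$
For linear programming, this is a system with matrix $A\,\mathrm{diag}(e^{2\hat\ell})A^T$. For the LCP, the matrix is $M+\mathrm{diag}(e^{-2\hat\ell})$. The start is one such system with $\hat\ell=0$, and the finish computes one basic solution.

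**Lemma 5.** *The starting point is centered at $t_0$.*

*Proof.* In each component, $|\phi_t-\pi\gamma/2|\le\gamma\arcsin\kappa\le\pi\lambda/2$. Hence $\|\hat z-z(t_0)\|\le\pi\lambda\sqrt n/2$, where $\lambda=1/(10n)$. This is less than $1/(40\lambda)$, and $\rho_j\ge1/\lambda$. □

**Lemma 6.** *Suppose that $\hat z$ is centered at $t$ and that $V_j(t,t')\le1/20$ for all $j$. Then the iteration produces a point centered at $t'$.*

*Proof.* Write $z'=z(t')$ and $\rho'=\rho(t')$. By (6), $\rho_j(\cdot)\le e^{1/20}\rho_j'$ on $[t,t']$, and so
$$|\hat z-z'|\le\Big(\frac1{40}+\frac1{20}\Big)e^{1/20}\rho'\le\frac{\rho'}{11}.$$
Since $|\partial_z\rho|\le1$, it follows that $\frac{10}{11}\rho'\le\hat\rho\le\frac{12}{11}\rho'$. In particular, $z'\in Q$.

On $Q$, at time $t'$, we have $\rho\ge\frac9{10}\hat\rho$. Lemma 1 then gives $|\ell-\hat\ell|\le1/9$. Hence, in each component,
$$|\partial_zR|=\frac{|\sinh(\ell-\hat\ell)|}{\cosh\ell\,\cosh\hat\ell}\le\frac{e^{1/9}\sinh(1/9)}{\cosh^2\hat\ell}\le\frac1{8\cosh^2\hat\ell}. \tag{12}$$

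Subtract the equation $z'+C(Dz'+R(z'))=\omega$ from (11). Proposition 3 now applies with $\hat\ell$, with $\Delta=z^{k+1}-z'$, and with $(R([z^k])-R(z'))\cosh\hat\ell$ in the role of $r$. Projection onto $Q$ moves no component away from $z'$. So (5) and (12) give
$$\Big\|\frac{z^{k+1}-z'}{\cosh\hat\ell}\Big\|\le2\,\big\|\big(R([z^k])-R(z')\big)\cosh\hat\ell\,\big\|\le\frac14\Big\|\frac{z^k-z'}{\cosh\hat\ell}\Big\| .$$

The vector $\hat\rho$ is a scalar multiple of $\cosh\hat\ell$, and $\|(z^0-z')/\hat\rho\|\le\sqrt n/10$. Once $4^k\ge5\sqrt n$, we therefore have $|z^k-z'|\le\hat\rho/50\le\rho'/40$. □

Now let $\omega$ be uniform modulo $\Lambda$. The number of iterations is
$$J=\lceil(T-t_0)/\tau\rceil\le21(2+a)(T-t_0)=O\big(\log^{3/2}(n\chi/\epsilon)\big).$$
The values of $t$ that the algorithm visits are fixed in advance. We apply Lemma 3 and use $2+a\le3e^{a^2/4}$. The probability that some $V_j$ exceeds $1/20$ in some iteration is at most
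$$2nJe^{-a^2/2}\le126\,n(T-t_0)e^{-a^2/4}=\epsilon/2 .$$
Otherwise, Lemmas 5 and 6 show that the last point is centered at some $t\ge T$. By Lemma 4, outside a further event of probability at most $\epsilon/2$, this point lies in the cell of $z^*$. That cell is almost surely regular, so the finish returns $z^*$. Thus
$$\Pr\{\text{the algorithm returns } z^*\}\ge1-\epsilon. \tag{13}$$

To remove the possibility of failure, run the algorithm with $\epsilon_k=(2n\chi)^{-2^k}$ for $k=0,1,\dots$ until it succeeds. Run $k$ takes $O((2^k\log(2n\chi))^{3/2})$ iterations. Suppose that the density of $\omega$ modulo $\Lambda$ is at most $\Gamma\ge1$ times the uniform density. By (13), run $k+1$ is reached with probability at most $\Gamma\epsilon_k$. Once $\epsilon_k\le\Gamma^{-2}$, this probability is at most $\sqrt{\epsilon_k}\le2^{-2^{k-1}}$. Summing over $k$ gives $O(\log^{3/2}(2n\chi\Gamma))$ expected iterations.

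By Proposition 1, data uniform on $\mathcal D$ are uniform modulo $\Lambda$, and for such data $z^*$ almost surely lies in $Z$. Its positive and negative parts are then the desired $x^*$ and $s^*$. We have proved our main result.

**Theorem 2.** *Let $A$ be any matrix of full row rank, or let $M$ be any positive semi-definite matrix. Let $u,v>0$ be given, and let $0<\epsilon\le1/2$.*

*(a) For all but a fraction $\epsilon$, by volume, of the data in $\mathcal D$, the algorithm returns an exact solution in*
$$O\big(\log^{3/2}(n\chi/\epsilon)\big)$$
*iterations. Each iteration makes $O(\log 2n)$ solves with one Newton matrix.*

*(b) Suppose that the data have density at most $\Gamma$ times the uniform density on $\mathcal D$. Then the restarted algorithm returns an exact solution almost surely, after $O(\log^{3/2}(2n\chi\Gamma))$ expected iterations.*

*The implied constants are absolute.* □

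The proof of (13) used only uniformity modulo $\Lambda$, so it covers two further models. The first includes minimum-cost flow on any network. In the second, all of $A$, $b$ and $c$ are arbitrary.

**Corollary.** *The probability and iteration bounds of Theorem 2, with $\Gamma=1$, also hold for the following problems.*

*(i) $\min\{c^Tx:Ax=b,\ 0\le x\le u\}$, where $(b,c)$ is uniform among the data having an optimal solution whose reduced costs satisfy $|s|\le v/2$.*

*(ii) $\min\{c^Tx+\sum_jf_j(x_j):Ax=b\}$, where $f_j$ is the maximum of the tangents to $\xi^2/2$ at the points of $(\theta_j+\mathbb Z)d_j$. Here the spacings $d_j>0$ are given, the offsets $\theta_j$ are independent and uniform on $[0,1]$, and $\chi=(\max_jd_j/\min_jd_j)^2$.*

*Proof.* In each component, the curve $x+s=\phi_\infty(x-s)$ is a descending staircase. Its horizontal pieces are $s_j=-k\pi\gamma_j$, $k\pi\gamma_j\le x_j\le(k+1)\pi\gamma_j$, for integers $k$.

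In (i), after scaling, the optimality conditions together with $|s|\le v/2$ describe the part of the staircase with $-\pi\gamma/2\le z\le3\pi\gamma/2$. This box is a translate of $Z$, so Proposition 1 applies.

In (ii), scale so that $d=\pi\gamma$, and put $s=c-A^Ty$. The optimality condition $-s_j\in\partial f_j(x_j)$ describes the staircase translated by $((\theta_j-\frac12)d_j,\,-\theta_jd_j)$. Undoing this translation gives (3), with $\omega$ equal to a fixed vector minus $2\theta d$. This is uniform modulo $\Lambda$. □

## 5. A lower bound for the classical path

We now show that the distribution in Theorem 2 can be hard for methods that follow the classical central path. For $0<\beta\le1$, let $\mathcal N(\beta)$ be the set of feasible pairs for (P) and (D) with
$$\beta\mu\le x_js_j\le\mu/\beta\quad\text{for all }j,\qquad\text{where }\mu=x^Ts/n .$$
The predictor and corrector segments of the algorithm in [13] lie in $\mathcal N(1/3)$.

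Let $K\ge240/\beta^2$ be an integer, and put $N=K^2$ and $n=N+2K$. The variables are $x_1,\dots,x_N$ and $K$ pairs $x_k^+,x_k^-$, with dual slacks $s_i$ and $s_k^\pm$. The rows of $A$ are the linear forms
$$x_i-x_1\quad(2\le i\le N),\qquad x_k^+-x_k^-+x_1/K\quad(1\le k\le K). \tag{14}$$
Take $u_j=v_j=1$ for all $j$, and let $(b,c)$ be uniform on $\mathcal D$. The optimal pair is almost surely unique, so the classical central path exists.

There are two kinds of bases. One kind omits a single $x_i$ and one member of each pair. There are $N2^K$ of these, with determinant $\pm1$. The other kind omits both members of one pair and one member of every other pair. There are $K2^{K-1}$ of these, with determinant $\pm1/K$.

By Proposition 2, the optimal basis is of the first kind with probability at least $1-1/(2K^3)$. We condition on this event. Let $x_{i_0}$ be the omitted variable, and for feasible $x$ put $\zeta=x_{i_0}/K$. Let $\sigma_k=s_k^{+*}+s_k^{-*}$, which is uniform on $[0,1]$.

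**Lemma 7.** *Every pair in $\mathcal N(\beta)$ with $\zeta\le1$ has $\mu\le4/(\beta K)$.*

*Proof.* Primal feasibility gives
$$x_i=x_i^*+K\zeta,\qquad x_k^+-x_k^-=x_k^{+*}-x_k^{-*}-\zeta. \tag{15}$$
Since $s-s^*$ is orthogonal to $\ker A$,
$$s_k^++s_k^-=\sigma_k,\qquad \sum_is_i=s_{i_0}^*+\frac1K\sum_k(s_k^+-s_k^{+*})\le2. \tag{16}$$
Hence $N\beta\mu\le\sum_ix_is_i\le2(1+K)\le4K$. □

Call $k$ *good* if $x_k^+$ is basic and $\sigma_k\ge1/2$, and in that case write $\alpha_k=x_k^{+*}$. Put $\delta=40/(\beta^2K)$.

**Lemma 8.** *If $k$ is good, no line segment in $\mathcal N(\beta)$ contains both a point with $\zeta=\alpha_k-\delta$ and a point with $\zeta=\alpha_k+\delta$.*

*Proof.* By (15), the first point would have $x_k^+\ge\delta$ and the second would have $x_k^-\ge\delta$. At their midpoint, both variables are at least $\delta/2$, and $\zeta=\alpha_k\le1$. There, (16) and Lemma 7 give
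$$\frac{10}{\beta^2K}=\frac\delta4\le x_k^+s_k^++x_k^-s_k^-\le\frac{2\mu}\beta\le\frac8{\beta^2K},$$
a contradiction. □

Choose $H=\lfloor\beta^2K/240\rfloor$ nonoverlapping intervals of length $3\delta$ in $[\frac12,1]$. Call such an interval *occupied* if its middle third contains $\alpha_k$ for some good $k$. By Proposition 2, each $k$ independently occupies a given interval with probability $\delta/4$. The interval is therefore unoccupied with probability at most $(1-\delta/4)^K\le e^{-10}$. By Markov's inequality, at least $H/2$ intervals are occupied, except with probability at most $2e^{-10}$. Also, $s_{i_0}^*>2/K$ except with probability $2/K$. The three exceptional probabilities sum to less than $0.01$.

Outside these events, consider a polygonal curve in $\mathcal N(\beta)$ that starts with $x^Ts\ge n$ and ends with $x^Ts\le1$. At its start $\mu\ge1$, so $\zeta>1$ by Lemma 7. At its end $\zeta<1/2$, because
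$$x^Ts=x^Ts^*+s^Tx^*\ge K\zeta s_{i_0}^* .$$
By Lemma 8, no segment crosses an occupied interval. Each occupied interval therefore contains, in its interior, the value of $\zeta$ at some vertex of the curve. Since $H/2\ge\beta^2K/960\ge\beta^2\sqrt n/1000$, we obtain:

**Theorem 3.** *Let $A$ be given by (14) with $K\ge240/\beta^2$, and let $(b,c)$ be uniform on $\mathcal D$ for the unit cube. With probability at least $0.99$, every polygonal curve in $\mathcal N(\beta)$ that reduces the duality gap from at least $n$ to at most $1$ has at least $\beta^2\sqrt n/1000$ segments.* □

On these problems, the predictor-corrector algorithm of [13], started with gap $n$, needs $\Omega(\sqrt n)$ expected iterations to reach gap $1$, against an anticipated $O(n^{1/4}\log n)$. The algorithm of Section 4 solves the same problems exactly with $O(\log^{5/2}n)$ expected linear solves.

## Appendix

*Proof of Lemma 1.* We work in one component and write $\theta=z/\gamma$. The definitions of $\kappa$ and $\ell$ give
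$$\kappa=\lambda\gamma\sqrt{1-\kappa^2},\qquad \partial_t\kappa=\kappa(1-\kappa^2),$$
$$1-\kappa^2\cos^2\theta=(1-\kappa^2)+\kappa^2\sin^2\theta=(1-\kappa^2)\cosh^2\ell .$$
Therefore
$$\partial_z\phi_t=\frac{\kappa\sin\theta}{\sqrt{1-\kappa^2}\,\cosh\ell}=\frac{\lambda\gamma\sin\theta}{\cosh\ell}=\tanh\ell,$$
$$\partial_t\phi_t=-\frac{\gamma\kappa(1-\kappa^2)\cos\theta}{\sqrt{1-\kappa^2}\,\cosh\ell}=-\frac{\kappa^2\cos\theta}{\lambda\cosh\ell}=\frac r{\lambda\cosh\ell}.$$
Since $|\sinh\ell|\le\lambda\gamma$, we have $|\tanh\ell|\le\kappa$.

Finally, differentiating (4) gives
$$\partial_z\ell=\frac{\cos\theta}{\rho},\qquad \partial_z\rho=\frac{\gamma\sin\theta\cos\theta}{\rho},\qquad \partial_t\rho=-\frac{1}{\lambda^2\rho}.$$
The remaining inequalities follow from $\rho\ge\gamma|\sin\theta|$ and $\rho\ge1/\lambda$. □
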